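# On the Attainable Risk of Binary Classification in Extreme Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the input of a classification problem is regularly varying, very large observations are usually classified from their direction. The target is then the Bayes risk $L^{\rm ang}$ of the limiting angle. Existing optimality results also assume that the posterior probability converges to that of the limit distribution, which can fail even in linear factor models. We study what can be learnt without this assumption.

For every regularly varying distribution with a density, no linearly equivariant learning rule has asymptotic risk below $L^{\rm ang}$, whatever the sample size. The same holds for an arbitrary rule after almost every linear recalibration of the inputs, and the bound can be approached arbitrarily closely.

We then consider a signal with tail index $\alpha<2$, whose limiting direction has a density on an $m$-dimensional $C^s$ manifold, observed with smooth, lighter-tailed noise. We identify the true limit of the Bayes risk, which may be far below $L^{\rm ang}$, and the level at which it ceases to be learnable. Suppose that the test region contains on average $k$ of the $n$ training points. A tuning-free rule attains the true limit when $k\gg n^{m/(m+\alpha s)}$, whereas the local minimax risk tends to $L^{\rm ang}$ when $k\ll n^{m/(m+\alpha s)}$. For finitely many directions, we obtain the exact limit of this risk when $k$ tends to a positive constant.

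## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{-1,+1\}$ with distribution $P$, and let $\mathcal D_n$ be a sample of $n$ independent copies of it. Errors made on very large inputs hardly affect the usual risk of a classifier $g$, although they may be the ones that matter. Jalalzai, Clémençon and Sabourin [12] therefore introduced the criteria
$$L_t(g)=\mathbb P\{Y\ne g(X)\mid \|X\|>t\},\qquad L_\infty(g)=\limsup_{t\to\infty}L_t(g),$$
whose minima we denote by $L_t^*$ and $L^*_\infty$. Under regular variation, the pair formed by the direction and the label of a large observation has a limit distribution. We denote the Bayes risk of this limit by $L^{\rm ang}$.

Theorem 1 of [12] states that $L_\infty^*=L^{\rm ang}$, provided that $\mathbb P\{Y=1\mid X=x\}$ converges uniformly at infinity to the posterior probability of the limit, assumed continuous. We call this the *posterior condition*. The resulting strategy, learning from extreme angles, has since been developed for rank-transformed inputs [6], cross-validation [2], least squares regression [5] and quantile regression [14]; see the reviews [7, 10]. The optimality results of [5, 14] rest on analogues of the posterior condition.

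Regular variation describes $X/t$, so it does not see fluctuations of order one. The posterior condition says in effect that these carry no information on the label. This is often false. If the classes differ by a fixed shift, they have the same limiting angle. Yet they are easily told apart when the extremes follow a ray and the shift is transversal to it. Two questions follow: what is the optimal risk in the extremes, and can it be learnt?

The purpose of this paper is to answer them. Our results are as follows.

1. For a heavy-tailed signal with smooth angular support, observed with smooth, lighter-tailed noise, $L_t^*$ converges. Its limit $L^{\rm res}$ is the Bayes risk given the limiting angle *and* the component of the noise normal to the support (Theorem 1).
2. Whenever $X$ is regularly varying and has a density, the best asymptotic risk that can be learnt is nevertheless $L^{\rm ang}$. The lower bound holds for every linearly equivariant rule, and for every rule at almost every linear calibration of the inputs. If only the units of measurement are unknown, and the non-extreme coordinates have finite nonzero limits, the optimum is the Bayes risk given the angle and these coordinates (Theorem 2).
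3. In the signal plus noise model with tail index $\alpha<2$, the local minimax risk passes from $L^{\rm res}$ to $L^{\rm ang}$ at an explicit level, with no logarithmic gap. For flat supports, this level is the edge of the data. For curved supports of positive dimension, it lies well inside the data (Theorem 3).
4. In the same model with finitely many extreme directions, the local minimax risk at the edge of the data has an exact limit, expressed through a Poisson process (Theorem 4).

Thus the target proposed in [12] remains the right one at infinity without the posterior condition, but for a different reason: the information it discards cannot be extrapolated. To our knowledge, the gap between the Bayes risk and the learnable risk in the extremes has not been studied before. In the signal plus noise model we also obtain a consistent estimator of $L^*_\infty$, a problem raised in the conclusion of [12].

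Several ingredients have antecedents. Residuals around an extreme direction are central to the conditional model of Heffernan and Tawn [11], and their weak limits in factor models are studied in [3]. The "almost every" part of Theorem 2 is in the spirit of Le Cam's theorem on superefficiency [13], and equivariance is used to prove lower bounds for learning in [17]. Local polynomial approximation of manifolds [1], priors made of independent bumps [18], limit experiments [19] and the Hunt–Stein argument [15] are classical. Rates $n^{-1/\alpha}$ with Poisson limits are known for regressors with infinite variance [8].

Section 2 sets out the framework and computes the limit of the Bayes risk. Section 3 contains the results on learning, and Section 4 works out an example. Section 5 concludes. The proofs are in the Appendix.

## 2 Probabilistic Framework - Preliminary Results

Throughout, $d\ge2$, the norm is Euclidean, $S$ is the unit sphere and $\Theta(x)=x/\|x\|$. The Bayes risk for predicting $Y$ from a random element $U$ is written
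$$\mathcal B(Y\mid U)=\mathbb E\min\big(\mathbb P\{Y=1\mid U\},\mathbb P\{Y=-1\mid U\}\big).$$

### 2.1 Regularly Varying Inputs

**Assumption 1** (REGULAR VARIATION) *For some $\alpha>0$, $t^\alpha\mathbb P\{\|X\|>t\}$ has a finite positive limit. The law of $(\Theta(X),Y)$ given $\|X\|>t$ converges weakly to that of a pair $(\Theta_\infty,Y_\infty)$.*

Assumption 1 of [12] implies this with $\alpha=1$. Conditioning at level $rt$ instead of $t$ shows that the convergence is joint with that of $\|X\|/t$. The limiting radius $\rho$ is independent of $(\Theta_\infty,Y_\infty)$, and $\mathbb P\{\rho>r\}=r^{-\alpha}$ for $r\geq1$. We set
$$L^{\rm ang}=\mathcal B(Y_\infty\mid\Theta_\infty),$$
which is denoted by $L^*_{P_\infty}$ in [12]. This quantity concerns the *limiting* angle. At a finite level, the exact value of $\Theta(X)$ may be more informative.

### 2.2 Signal plus Noise - Assumptions and Limit of the Bayes Risk

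**Assumption 2** (SIGNAL PLUS NOISE) *We have $X=Z+W$, and the following conditions hold.*

*(i) $t^\alpha\mathbb P\{\|Z\|>t\}$ has a finite positive limit, and $t^\alpha\mathbb P\{\|W\|>t\}\to0$.*

*(ii) The law of $(Z/t,W,Y)$ given $\|Z\|>t$ converges in total variation to that of $(\rho\Theta_\infty,W_\infty,Y_\infty)$, with $\rho$ independent of $(\Theta_\infty,W_\infty,Y_\infty)$.*

*(iii) For some $C_0$ and all $z,u\in\mathbb R^d$, the squared Hellinger distance between the laws of $(W+u,Y)$ and $(W,Y)$ given $Z=z$ is at most $C_0\|u\|^2$.*

The noise may depend on both the signal and the label. Condition (iii) holds as soon as $W$ contains an independent summand with finite Fisher information for location, such as a nondegenerate Gaussian vector. Assumption 2 implies Assumption 1 and the existence of a density for $X$ (Lemma 2 in the Appendix).

**Assumption 3** (ANGULAR SUPPORT) *Let $s\ge2$ be an integer. The law of $\Theta_\infty$ is carried by countably many disjoint Borel sets. Each of them lies in an embedded $C^s$ submanifold of $S$, and on each the law is absolutely continuous with respect to the volume of that submanifold.*

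We single out two cases.

- In the **curved case**, all the submanifolds have the same dimension $m\ge0$.
- In the **flat case**, they are intersections of $S$ with linear subspaces, possibly of different dimensions. This covers angular measures with densities on the faces of the orthant.

**Remark 1** (FACTOR MODELS) Let $X=\sum_{j\le q}\zeta_ja_j+N$, where the $a_j$ are unit vectors and $N$ is an independent standard Gaussian vector. Given $Y=y$, let the $\zeta_j\geq0$ be independent, with densities equivalent at infinity to $c_{j,y}x^{-\alpha-1}$, where $c_{j,y}>0$. Take for $Z$ the largest of the terms $\zeta_ja_j$. The second largest has a tail of order at most $t^{-2\alpha}$, which gives (i). Scheffé's lemma, applied to the joint density of the $\zeta_j$, gives (ii). Assumptions 2 and 3 therefore hold, with $m=0$.

For $\theta$ in one of the sets of Assumption 3, let $\Pi_\theta$ be the orthogonal projection onto the space orthogonal both to $\theta$ and to the corresponding submanifold at $\theta$. The *normal residual* and the associated risk are
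$$V=\Pi_{\Theta_\infty}W_\infty,\qquad L^{\rm res}=\mathcal B(Y_\infty\mid\Theta_\infty,V)\le L^{\rm ang}.$$

**Theorem 1** (LIMIT OF THE BAYES RISK) *Under Assumptions 2 and 3, $L_t^*\to L^{\rm res}$ as $t\to\infty$. In particular, $L^*_\infty=L^{\rm res}$.*

If $\Theta_\infty$ has a density on $S$, then $V=0$ and the conclusion of [12] is recovered. In general, the tangential part of the noise is hidden by the signal, while the normal part stays visible at every level. Section 4 gives an example with $L^{\rm ang}=1/2$ and $L^{\rm res}$ arbitrarily small.

## 3 Learning in the Extremes

A *learning rule* is a measurable map $(\mathcal D_n,x)\mapsto\widehat g_{\mathcal D_n}(x)\in\{-1,+1\}$. We drop the subscript when no confusion is possible.

### 3.1 The Best Learnable Asymptotic Risk

This subsection does not use the signal plus noise model. For an invertible matrix $M$, let $P^M$ be the law of $(MX,Y)$. We consider two groups $H$ of recalibrations:

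- $\mathrm{GL}$, the group of all invertible matrices;
- $\mathrm{Diag}$, the group of positive diagonal matrices, that is, of changes of units.

Each is an open subset of a vector space and carries its Lebesgue measure. A rule is *$H$-equivariant* if $\widehat g_{M\mathcal D_n}(Mx)=\widehat g_{\mathcal D_n}(x)$ for all $M\in H$, where $M$ acts on the inputs of the sample. Any rule that starts with a rank transformation, such as Algorithm 1 of [12], is Diag-equivariant.

To each group we attach a feature map with values in a compact set:
$$T_{\rm GL}(x)=\Theta(x),\qquad T_{\rm Diag}(x)=(\Theta(x),\arctan x_1,\dots,\arctan x_d).$$

**Assumption 4** (ONLY FOR $H=\mathrm{Diag}$) *The law of $(T_{\rm Diag}(X),Y)$ given $\|X\|>t$ converges weakly to that of $(\Theta_\infty,\arctan\Xi,Y_\infty)$, with $\Xi\in[-\infty,\infty]^d$. Almost surely, $\Xi_j$ is finite and nonzero whenever $\Theta_{\infty,j}=0$.*

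Let $T_\infty$ be the limit of $T_H(X)$, and put
$$L^H(P)=\mathcal B(Y_\infty\mid T_\infty).$$
Thus $L^{\rm GL}=L^{\rm ang}$. If $\Theta_\infty$ almost surely has no zero coordinate, Assumption 4 follows from Assumption 1, and $L^{\rm Diag}=L^{\rm ang}$ as well. Assumption 4 also follows from Assumption 2, with $\Xi_j=W_{\infty,j}$ on $\{\Theta_{\infty,j}=0\}$.

For the upper bound we use Lipschitz classifiers, as in [16]. Let $\varphi(z)=\min(1,1-z)$, and sort the sample by decreasing norm. Let $\widehat F$ minimize
$$\sum_{i\le k}\varphi\big(Y_{(i)}F(T_H(X_{(i)}))\big)$$
over the $\Lambda$-Lipschitz functions $F$ with values in $[-1,1]$, and set $\widehat g_{k,\Lambda}=\operatorname{sign}(\widehat F\circ T_H)$.

**Theorem 2** (LEARNABLE RISK AT INFINITY) *Suppose that $X$ has a Lebesgue density and satisfies Assumption 1, together with Assumption 4 if $H=\mathrm{Diag}$.*

*(a) For every $n$ and every $H$-equivariant rule,*
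$$\liminf_{t\to\infty}\mathbb E L_t(\widehat g)\ge L^H(P),\qquad\text{and}\qquad L_\infty(\widehat g)\ge L^H(P)\quad\text{almost surely}.$$

*(b) For every $n$ and every rule, the following holds for almost every $M\in H$. If the sample is drawn from $P^M$ and the risk is computed under $P^M$, then $L_\infty(\widehat g)\ge L^H(P^M)$ almost surely.*

*(c) If $k\to\infty$ and $k/n\to0$, then*
$$\limsup_{\Lambda\to\infty}\ \limsup_{n\to\infty}\ \mathbb EL_\infty(\widehat g_{k,\Lambda})\le L^H(P).$$

The assumptions are preserved when $P$ is replaced by $P^M$. Hence (c) applies to every $M$, and the bound in (b) cannot be improved.

**Remark 2** (ON THE LOWER BOUNDS) Parts (a) and (b) are not worst-case statements. They hold for each distribution, and in (b) the learner may know $P$ exactly, with only $M$ unknown. The exceptional null set is unavoidable, since a rule may ignore the data and return the Bayes classifier of $P$.

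### 3.2 The Level at Which the Bayes Risk Ceases to Be Learnable

We now work under Assumptions 2 and 3, and let the test level $t=t_n\to\infty$ grow with the sample size. From here on,
$$k=n\,\mathbb P\{\|X\|>t\}$$
is the expected number of training points in the test region. It may tend to zero.

To express that the support of the signal is not known exactly, we deform it. For $f:\mathbb R^d\to\mathbb R^d$, put
$$\Psi_f(z)=z+\|z\|f(\Theta(z)),\qquad X^f=\Psi_f(Z)+W.$$
Let $\mathcal F(\varepsilon)$ be the set of $C^s$ maps $f$ whose $C^s$ norm on the ball of radius 2 is at most $\varepsilon$. In the flat case we also require $f$ to be linear, so that the support remains flat.

Write $\mathbb E^f$ and $L^f_t$ for the expectation and the risk when the data have the law of $(X^f,Y)$. The *local minimax risk* at $P$ is
$$\mathcal R_n(t,\varepsilon)=\inf_{\widehat g}\ \sup_{f\in\mathcal F(\varepsilon)}\mathbb E^fL_t^f(\widehat g).$$
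The rules in this infimum may depend on $P$. The following rule does not.

For $h>0$, a *cell* is the set of all $x$ such that $\Theta(x)$ falls in a given cube of the grid $h\mathbb Z^d$. Let $\mathcal G_{h,D}$ be the class of classifiers that coincide on each cell with the sign of a polynomial in $x$ of degree at most $D$. The polynomials act on the raw input, not on its direction.

**Algorithm 1** (Piecewise polynomial ERM in the extremes)

**Input.** The sample $\mathcal D_n$ and the level $t$.

1. **Truncation.** Keep the $N$ observations with $\|X_i\|>t$, in their original order. If $N<2$, return a constant classifier.
2. **Optimization.** For each $(i,D)\in\{1,\dots,N\}^2$, minimize the number of errors on the first $\lfloor N/2\rfloor$ of them over $\mathcal G_{2^{-i},D}$.
3. **Selection.** Among these $N^2$ classifiers, pick one with the smallest error rate on the remaining observations.

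**Output.** The selected classifier $\widehat g$ and its validation error rate $\widehat L$.

**Theorem 3** (SHARP THRESHOLD) *Suppose that Assumptions 2 and 3 hold with $\alpha<2$, and let $t=t_n\to\infty$. Put $k^*=t^{m/s}$ in the curved case and $k^*=1$ in the flat case.*

*(a) If $k/k^*\to\infty$, then for every sequence $\varepsilon_n\to0$, the output of Algorithm 1 satisfies*
$$\sup_{f\in\mathcal F(\varepsilon_n)}\mathbb E^fL^f_t(\widehat g)\to L^{\rm res},\qquad\text{and}\qquad\mathcal R_n(t,\varepsilon_n)\to L^{\rm res}.$$

*(b) If $k/k^*\to0$, there is a sequence $\varepsilon_n^0\to0$ such that, for every sequence $\varepsilon_n\to0$ with $\varepsilon_n\ge\varepsilon_n^0$,*
$$\mathcal R_n(t,\varepsilon_n)\to L^{\rm ang}.$$

Since $t\asymp(n/k)^{1/\alpha}$, the transition in the curved case takes place at
$$k\asymp n^{m/(m+\alpha s)}.$$
For example, take $\alpha=1$ and directions lying on a $C^2$ curve. The normal residual can be fully exploited in regions containing many more than $n^{1/3}$ training points. In regions containing many fewer, it brings no gain in the local minimax sense. The theorem holds around every distribution of the model, and Algorithm 1 needs no knowledge of $\alpha$, $m$, $s$ or the support.

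**Corollary 1** (ESTIMATION OF THE MINIMUM RISK) *Under Assumptions 2 and 3 with $\alpha<2$, in the curved or the flat case, Algorithm 1 with $t=\log n$ satisfies $\widehat L\to L^*_\infty$ in probability.*

When $L^{\rm res}<L^{\rm ang}$, the minimum $L_\infty^*$ can thus be estimated, although by Theorem 2 no GL-equivariant rule has an asymptotic risk approaching it.

**Remark 3** (RANKS) Suppose that Assumption 2 holds and that $\Theta_\infty$ almost surely has no zero coordinate. Consider any rule that sees the test point only through the ranks of its coordinates in the sample. If $t\to\infty$ and $k/t\to0$, then $\liminf\mathbb EL_t(\widehat g)\ge L^{\rm ang}$ under $P$ itself, with no deformation (see Appendix B). For $\alpha=1$ the condition reads $k=o(\sqrt n)$, just below the default choice $k=\sqrt n$ of [12].

### 3.3 The Edge of the Data

Suppose now that $\Theta_\infty$ takes finitely many values, and regard this as the curved case with $m=0$. The transition then occurs when $k$ is of order one, and it can be described exactly.

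Fix $\kappa>0$. Given $\Theta_\infty=\theta$, let $r_1>r_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity
$$\kappa\,\mathbb P\{\Theta_\infty=\theta\}\,\alpha r^{-\alpha-1}dr.$$
Attach to these points independent marks $(V_i,Y_i)$, distributed as $(V,Y_\infty)$ given $\Theta_\infty=\theta$. Given $\Theta_\infty$, the marked process is independent of $(\rho,V,Y_\infty)$. Define
$$\mathcal L(\kappa)=\mathcal B\Big(Y_\infty\ \Big|\ \Theta_\infty,\ \rho,\ \big(r_i,\ Y_i,\ V_i/r_i-V/\rho\big)_{i\ge1}\Big).\tag{1}$$

**Theorem 4** (CRITICAL REGIME) *Suppose that Assumption 2 holds with $\alpha<2$ and that $\Theta_\infty$ takes finitely many values. If $k\to\kappa\in(0,\infty)$, $\varepsilon_n\to0$ and $t\varepsilon_n\to\infty$, then $\mathcal R_n(t,\varepsilon_n)\to\mathcal L(\kappa)$.*

In words, the residual of a new extreme can be measured only against the residuals of the largest training points in the same direction.

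## 4 An Illustrative Example

Let $X=Ra+\mu_Y+N$. Here $a$ is a unit vector, and $\mu_+$ and $\mu_-$ are orthogonal to it. The variable $R$ is unit Pareto, $Y$ is a uniform sign, $N$ is standard Gaussian, and the three are independent. Put $\Delta=\|\mu_+-\mu_-\|/2$, and let $Q$ be the standard normal survival function. Then
$$L^{\rm ang}=1/2,\qquad L_\infty^*=L^{\rm res}=Q(\Delta).$$

In (1), subtracting the known vector $\mu_{Y_i}/r_i$ from the $i$-th difference leaves a Gaussian measurement of $-V/\rho$ with variance $r_i^{-2}$. Together these amount to one measurement with variance $1/\Sigma$, where $\Sigma=\sum_ir_i^2$. Moreover,
$$\mathbb Ee^{-u\Sigma}=\exp\Big(-\kappa\int_0^\infty(1-e^{-ur^2})\,r^{-2}dr\Big)=e^{-\kappa\sqrt{\pi u}}.$$
So $\Sigma$ has the law of $\pi\kappa^2/(2G^2)$, with $G$ standard normal and independent of $\rho$. Therefore
$$\mathcal L(\kappa)=\mathbb E\,Q\left(\frac{\Delta}{\sqrt{1+2\rho^2G^2/(\pi\kappa^2)}}\right).$$
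This function decreases continuously from $1/2$ to $Q(\Delta)$. For large $\Delta$, the problem is almost noiseless inside the range of the data, while far beyond that range the local minimax risk is that of a coin toss.

The example also separates the two groups of Theorem 2.

- If $a$ has no zero coordinate, then $L^{\rm Diag}=1/2$. No rule that is equivariant under changes of units beats a coin toss at infinity.
- If $a$ is a coordinate axis, then $L^{\rm Diag}=Q(\Delta)$. The Lipschitz rule that keeps the non-extreme coordinates then approaches the true Bayes risk at infinity.

## 5 Conclusion

For regularly varying inputs with a density, the limit distribution of extremes need not determine the Bayes risk. It does determine what can be learnt at infinity under unknown linear calibration. When only the units are unknown, the coordinates that stay finite should be kept alongside the angle. In signal plus noise models with $\alpha<2$, finer information is usable up to an explicit level.

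Several questions remain. Theorems 3 and 4 give limits rather than rates of convergence, and they do not cover $\alpha\ge2$. The critical regime is described only for finitely many directions, and the rule attaining $\mathcal L(\kappa)$ uses knowledge of $P$. We have not addressed the computational cost of Algorithm 1.

# APPENDIX

## A Total variation and other tools

The letter $C$ denotes constants that do not depend on $n$ or $t$. We use the following standard facts.

**(F1)** The Bayes risk is 1-Lipschitz for the total variation distance between joint laws. Revealing more information cannot increase it, and independent randomization cannot decrease it.

**(F2)** If $U$ takes values in a separable metric space, then $\mathcal B(Y\mid U)=\inf_F\mathbb E\varphi(YF(U))$, where $F$ ranges over the Lipschitz functions with values in $[-1,1]$. Indeed, $\varphi(yF)\ge\mathbf 1\{y\ne\operatorname{sign}F\}$, with equality when $F=\pm1$, and Lipschitz functions are dense in $L^1$.

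**(F3)** Let $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The total variation distance between $n$-samples from $P$ and $P'$ is at most $(n\mathsf H^2(P,P'))^{1/2}$. Applying a measurable map does not increase $\mathsf H$. See [18, Section 2.4].

**(F4)** Empirical risk minimization on $N$ points, over a class of VC dimension $v\geq1$, has expected risk at most $C\sqrt{v/N}$ above the best in the class [4, Section 3]. The signs of the polynomials of degree at most $D$ have VC dimension at most $v_D=\binom{D+d}{d}$ [9, Theorem 13.9].

**Lemma 1** *Let $A_l$ and $A$ be homeomorphisms of a Euclidean space that multiply Lebesgue measure by positive constants $c_l$ and $c$. Suppose that $c_l\to c$ and that $A_l^{-1}\to A^{-1}$ pointwise. Then, for every finite absolutely continuous measure, its image under $A_l$ converges in total variation to its image under $A$.*

PROOF. If the density $q$ is continuous, the image densities $c_l^{-1}q\circ A_l^{-1}$ converge pointwise to $c^{-1}q\circ A^{-1}$, and all have the same integral. Scheffé's lemma applies. The general case follows, because continuous densities are dense in $L^1$ and taking images preserves $L^1$ distances. ∎

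## B Technical proofs

### Preliminaries

**Lemma 2** *Under Assumption 2, let $t\to\infty$ and $\sup_S\|f\|\to0$. Then $\mathbb P\{\|X^f\|>t\}\sim\mathbb P\{\|Z\|>t\}$. The law of $(X^f,Y)$ given $\|X^f\|>t$ is at total variation distance $o(1)$ from that of $(\widetilde X,Y_\infty)$, where*
$$\widetilde X=t\Psi_f(\rho\Theta_\infty)+W_\infty .$$
*Moreover, $W$ has a conditional Lebesgue density given $(Z,Y)$, and so has $W_\infty$ given $(\rho,\Theta_\infty,Y_\infty)$.*

PROOF. Let $\gamma<1/4$ and $\sup_S\|f\|\le\gamma$. The symmetric difference of $\{\|X^f\|>t\}$ and $\{\|Z\|>t\}$ is contained in
$$\{\|W\|>\gamma t\}\cup\{\,|\|Z\|-t|\le4\gamma t\}.$$
By (i), this event has probability $(O(\gamma)+o(1))t^{-\alpha}$. Since $\gamma$ is arbitrary, we may condition on $\|Z\|>t$ instead, and then apply (ii).

By (iii), shifting $W$ by $u$ changes the law of $(Z,W,Y)$, given any event determined by $Z$, by at most $C\|u\|$ in total variation. This property passes to the limit in (ii). Each of these laws is therefore the total variation limit of the laws obtained by adding a vanishing independent Gaussian vector to the noise. Absolute continuity with respect to the product of the law of the signal, Lebesgue measure and counting measure is preserved in this limit. ∎

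**Charts.** Let Assumption 3 hold and fix $\gamma>0$. Near a point $e$ of one of the submanifolds, the cone over that submanifold is a graph $x^{(2)}=F(x^{(1)})$. Here $x^{(1)}$ is the component of $x$ in the tangent space of the cone at $e$, $x^{(2)}$ is the orthogonal component, and $F$ is $C^s$ and positively homogeneous of degree one.

By inner regularity, there are disjoint compact sets $K_1,\dots,K_J$, each contained in one set of Assumption 3 and in one such chart, with
$$\mathbb P\{\Theta_\infty\in K_1\cup\dots\cup K_J\}\ge1-\gamma.$$
In the chart of $K_j$, put $\ell(x)=\langle e,x\rangle$ and $\psi(x)=x^{(2)}-F(x^{(1)})$. We take the charts small enough that $\ell>1/2$ on $K_j$.

The map $\psi$ is homogeneous, is defined on an open cone containing $K_j$, and vanishes on the cone over $K_j$. The kernel of $D\psi(\theta)$ is the tangent space of the cone at $\theta$. Hence, on $\{\Theta_\infty\in K_j\}$, the pair $(\Theta_\infty,V)$ is in one-to-one correspondence with
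$$\big(\Theta_\infty/\ell(\Theta_\infty),\ D\psi(\Theta_\infty)W_\infty\big).\tag{2}$$

**Lemma 3** (APPROXIMATION) *Under Assumptions 2 and 3, for every $\gamma>0$ there are $D$ and $h_0$ with the following property. Let $t\to\infty$, let $f\in\mathcal F(\varepsilon)$ with $\varepsilon\to0$, and let $h\le h_0$ with $th^s\to0$. Then*
$$\limsup\ \inf_{g\in\mathcal G_{h,D}}L^f_t(g)\le L^{\rm res}+2\gamma.$$
*In the flat case, and when $m=0$, the condition $th^s\to0$ is not needed.*

PROOF. On $\{\Theta_\infty\in K_j\}$, the Bayes classifier based on $(\Theta_\infty,V)$ is a measurable function of (2). By the theorems of Lusin and Stone–Weierstrass, some polynomial $p_j$ in (2) is within $1/2$ of it outside an event of probability $\gamma/J$.

For small $\varepsilon$, $\Psi_f$ is the identity plus a contraction. It is thus a homogeneous $C^s$ diffeomorphism of $\mathbb R^d\setminus\{0\}$, and its inverse tends to the identity in $C^s$ on compact sets. Put $\psi_f=\psi\circ\Psi_f^{-1}$. On compact subsets of the chart, the derivatives of $\psi_f$ up to order $s$ are uniformly bounded, and $D\psi_f\to D\psi$ uniformly.

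On $\{\Theta_\infty\in K_j\}$ we have $\psi_f(\Psi_f(\rho\Theta_\infty))=0$. Hence, almost surely on this event,
$$\frac{\widetilde X}{\ell(\widetilde X)}\to\frac{\Theta_\infty}{\ell(\Theta_\infty)},\qquad\psi_f(\widetilde X)=t\,\psi_f\Big(\Psi_f(\rho\Theta_\infty)+\frac{W_\infty}t\Big)\to D\psi(\Theta_\infty)W_\infty.\tag{3}$$

Choose small neighbourhoods of the $K_j$. Then choose $h_0$ so small that each cell meets at most one of them, and in that case lies well inside the corresponding chart.

On a cell meeting the neighbourhood of $K_j$, let $\tau$ be the Taylor polynomial of degree $s-1$ of $\psi_f$ at a point of the cell where $\ell=1$. Since $\psi_f(x)=\ell(x)\psi_f(x/\ell(x))$, every $x$ in the cell satisfies
$$\big\|\ell(x)\tau(x/\ell(x))-\psi_f(x)\big\|\le C\|x\|h^s.\tag{4}$$
On this cell, define
$$g(x)=\operatorname{sign}\,p_j\big(x/\ell(x),\ \ell(x)\tau(x/\ell(x))\big),$$
and put $g=1$ on the cells that meet no neighbourhood. Multiplying by a large even power of $\ell(x)$ shows that $g\in\mathcal G_{h,D}$, where $D$ depends only on $s$ and the $p_j$.

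By (3), (4) and $th^s\to0$, the argument of $p_j$ at $x=\widetilde X$ converges to (2). Outside an event of probability $2\gamma$, therefore, $g(\widetilde X)$ eventually equals the Bayes prediction. Lemma 2 gives the claim.

In the flat case $\psi_f$ is linear, so the left side of (4) is zero. If $m=0$, each $K_j$ is a point $\theta$. On $\{\Theta_\infty=\theta\}$ we may then replace $f$ by the linear map $x\mapsto\langle\theta,x\rangle f(\theta)$ without changing $\widetilde X$, and the same remark applies. ∎

### Proof of Theorem 1

Lemma 3 with $f=0$ gives $\limsup L_t^*\le L^{\rm res}$.

For the converse, Lemma 2 allows us to work with $\widetilde X=t\rho\Theta_\infty+W_\infty$. Choose $\rho_0$ with $\mathbb P\{\rho>\rho_0\}\le\gamma$. Reveal to the classifier which of the events
$$E_j=\{\Theta_\infty\in K_j,\ \rho\le\rho_0\}$$
occurs, if any. On $E_j$, the vector $U=(\rho\Theta_\infty)^{(1)}$ ranges over a compact set. Modify $F$ outside a neighbourhood of this set so that it becomes a $C^1$ function on the whole tangent space.

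The map
$$x\mapsto\big(x^{(1)}/t,\ x^{(2)}-tF(x^{(1)}/t)\big)$$
is then a bijection. It sends $\widetilde X$ to the first and third components of $A_t(U,W_\infty^{(1)},W_\infty^{(2)})$, where
$$A_t(u,w_1,w_2)=\big(u+w_1/t,\ w_1,\ w_2-t[F(u+w_1/t)-F(u)]\big).$$
Each $A_t$ is a composition of two shears, so it preserves Lebesgue measure. Its inverse converges pointwise to the inverse of
$$A(u,w_1,w_2)=(u,\ w_1,\ w_2-DF(u)w_1).$$

By Assumption 3 and Lemma 2, $(U,W_\infty)$ has a density on each event $E_j\cap\{Y_\infty=y\}$. Lemma 1 shows that, on $E_j$ and jointly with the label, the transformed observation converges in total variation to $(U,D\psi(\Theta_\infty)W_\infty)$. This limit is equivalent to $(\rho,\Theta_\infty,V)$.

The $E_j$ are determined by $(\rho,\Theta_\infty)$ and have total probability at least $1-2\gamma$. By (F1) and the independence of $\rho$,
$$\liminf L_t^*\ge\mathcal B(Y_\infty\mid\rho,\Theta_\infty,V)-2\gamma=L^{\rm res}-2\gamma .$$
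Let $\gamma\to0$. Finally, the Bayes classifier of $P$ minimizes every $L_t$, so $L_\infty^*=\lim L_t^*$. ∎

### Proof of Theorem 2

**A coupling.** Fix any sequence of levels $t\to\infty$. As in Section 2.1, $\rho$ is independent of $(T_\infty,Y_\infty)$. By Skorokhod's theorem, there are pairs $(X_t,Y_t)$, distributed as $(X,Y)$ given $\|X\|>t$, such that almost surely
$$(\|X_t\|/t,\ T_H(X_t),\ Y_t)\to(\rho,\ T_\infty,\ Y_\infty).$$
Define a vector $U_t$ and a matrix $B_t$ as follows.

- If $H=\mathrm{GL}$, put $U_t=t\rho\Theta_\infty$ and $B_t=I+(X_t-U_t)U_t^\top/\|U_t\|^2$.
- If $H=\mathrm{Diag}$, put $U_{t,j}=t\rho\Theta_{\infty,j}$ when $\Theta_{\infty,j}\ne0$, and $U_{t,j}=\Xi_j$ otherwise. Put $B_t=\operatorname{diag}(X_{t,j}/U_{t,j})$.

In both cases $U_t$ is a function of $(\rho,T_\infty)$, and almost surely
$$X_t=B_tU_t,\qquad B_t\to I,\qquad U_t/t\to\rho\Theta_\infty .$$
Moreover, $B_t\in H$ and $Y_t=Y_\infty$ for all large $t$.

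**Proof of (a).** Let $E$ be a measurable set of samples, and take $\mathcal D_n$ independent of the coupling. By equivariance,
$$\mathbb E\big[\mathbf 1_E(\mathcal D_n)L_t(\widehat g)\big]=\mathbb P\big\{\mathcal D_n\in E,\ \widehat g_{B_t^{-1}\mathcal D_n}(U_t)\ne Y_\infty\big\}+o(1).$$
For each sequence of labels, the restriction of the law of $\mathcal D_n$ to $E$ is absolutely continuous. By Lemma 1, its image under $B^{-1}$ converges to it in total variation as $B\to I$.

Condition on the coupling and use dominated convergence. The right side then equals
$$\mathbb P\{\mathcal D_n\in E,\ \widehat g_{\mathcal D_n}(U_t)\ne Y_\infty\}+o(1)\ \ge\ \mathbb P\{\mathcal D_n\in E\}\,L^H(P)+o(1).$$
The inequality holds because $U_t$ is a function of $(\rho,T_\infty)$.

Taking for $E$ the whole space gives the first claim. Next take $E=\{L_\infty(\widehat g)<L^H(P)\}$. This set is measurable, since $t\mapsto L_t$ is right-continuous. The reverse Fatou lemma gives
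$$\mathbb E[\mathbf 1_E\,L_\infty(\widehat g)]\ge\mathbb P\{\mathcal D_n\in E\}\,L^H(P),$$
which forces $E$ to have probability zero.

**Proof of (b).** We first show that, for a *fixed* classifier $g$, the set
$$\mathcal N_g=\{M\in H:\ L_\infty(g;P^M)<L^H(P^M)\}$$
is null. Suppose not. Then it contains a compact set $K$ of positive measure. Choose $b\geq\sup_{M\in K}\|M\|$, so that $\|MX\|>bt$ implies $\|X\|>t$. Put
$$a_t(M)=\mathbb P\{g(MX_t)\ne Y_t,\ \|MX_t\|>bt\},\qquad c(M)=\mathbb P\{\rho\|M\Theta_\infty\|>b\}>0 .$$
Then $L_{bt}(g;P^M)=a_t(M)/(c(M)+o(1))$.

The limit of $T_H(MX_t)$ is a one-to-one function of $T_\infty$. The limit law for $P^M$ is obtained from it by conditioning on $\rho\|M\Theta_\infty\|>b$. Writing $\eta=\mathbb P\{Y_\infty=1\mid T_\infty\}$, we therefore have
$$c(M)L^H(P^M)=\mathbb E\big[\min(\eta,1-\eta)\,\mathbf 1\{\rho\|M\Theta_\infty\|>b\}\big].\tag{5}$$

Now let $M$ be uniform on $K$ and independent of the coupling. By Lemma 1, the law of $MB$ converges in total variation to that of $M$ as $B\to I$ in $H$. Since $MX_t=(MB_t)U_t$, conditioning on the coupling gives
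$$\begin{aligned}\mathbb E\,a_t(M)&=\mathbb P\{g(MU_t)\ne Y_\infty,\ \|MU_t\|>bt\}+o(1)\\&=\mathbb P\{g(MU_t)\ne Y_\infty,\ \rho\|M\Theta_\infty\|>b\}+o(1)\\&\ge\mathbb E[c(M)L^H(P^M)]+o(1).\end{aligned}$$
The last line follows from (5), since $g(MU_t)$ is a function of $(M,\rho,T_\infty)$. The reverse Fatou lemma yields
$$\mathbb E[c(M)L_\infty(g;P^M)]\ge\mathbb E[c(M)L^H(P^M)],$$
which contradicts $K\subset\mathcal N_g$.

For a learning rule, consider the measurable set of pairs $(M,\mathcal D)$ such that $M\in\mathcal N_{\widehat g_{\mathcal D}}$. Its section at every $\mathcal D$ is null. By Fubini's theorem, for almost every $M$ its section at $M$ is null for the product of Lebesgue measure on the inputs and counting measure on the labels. The law of a sample from $P^M$ is absolutely continuous with respect to this product, which proves (b).

**Proof of (c).** Given that the $(k+1)$-th largest norm equals $u$, the $k$ largest observations, taken in random order, are independent with the law of $(X,Y)$ given $\|X\|>u$. Since $k/n\to0$, this order statistic tends to infinity in probability.

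For each continuous $F$, the empirical mean of $\varphi(YF(T_H(X)))$ over these points therefore converges in probability to $\mathbb E\varphi(Y_\infty F(T_\infty))$. By the Arzelà–Ascoli theorem, the convergence is uniform over the $\Lambda$-Lipschitz functions with values in $[-1,1]$.

Weak convergence also gives $L_\infty(\operatorname{sign}F\circ T_H)\le\mathbb E\varphi(Y_\infty F(T_\infty))$ for each such $F$. Hence
$$\limsup_n\mathbb EL_\infty(\widehat g_{k,\Lambda})\le\inf_{F\ \Lambda\text{-Lipschitz}}\mathbb E\varphi(Y_\infty F(T_\infty)).$$
By (F2), the right side tends to $L^H(P)$ as $\Lambda\to\infty$. ∎

### Proof of Theorem 3(a) and Corollary 1

Taking $f=0$ shows that $\mathcal R_n\ge L_t^*$, and $L_t^*\to L^{\rm res}$. It thus suffices to bound the risk of Algorithm 1 from above along an arbitrary sequence $f=f_n\in\mathcal F(\varepsilon_n)$.

By Lemma 2, $N/k\to1$ in probability. Given $N$, the retained points are independent, with the law of $(X^f,Y)$ given $\|X^f\|>t$. Fix $\gamma$, and take $D$ and $h_0$ from Lemma 3.

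Let $\widehat g_{h,D}$ be the minimizer computed in Step 2 from $N_1=\lfloor N/2\rfloor$ points. It minimizes the empirical error separately in each cell. If a cell has probability $p_c$ and receives $N_c$ points, then $\mathbb E[1/(1+N_c)\mid N]\le1/(N_1p_c)$. By (F4), this cell contributes at most $C\sqrt{v_Dp_c/N_1}$ to the expected excess risk. For any family $\mathcal C$ of cells, the Cauchy–Schwarz inequality gives
$$\mathbb E^f[L^f_t(\widehat g_{h,D})\mid N]\le\inf_{g\in\mathcal G_{h,D}}L_t^f(g)+C\sqrt{\frac{v_D|\mathcal C|}{N_1}}+\sum_{c\notin\mathcal C}p_c .\tag{6}$$

In the flat case, and when $m=0$, take a fixed dyadic $h\le h_0$ and let $\mathcal C$ consist of all the cells.

In the curved case with $m\ge1$, we have $s\ge2$ and $k/t^{m/s}\to\infty$. We can therefore choose a dyadic $h=h_n$ such that
$$th^s\to0,\qquad th\to\infty,\qquad h^{-m}/k\to0 .$$
Let $\mathcal C$ consist of the cells whose cubes are within distance $h$ of $\Theta(\Psi_f(K_1\cup\dots\cup K_J))$. This set is a uniformly Lipschitz image of finitely many compact subsets of $\mathbb R^m$, so $|\mathcal C|\le Ch^{-m}$. Also,
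$$\|\Theta(\widetilde X)-\Theta(\Psi_f(\Theta_\infty))\|\le C\|W_\infty\|/t=o(h)\quad\text{almost surely}.$$
The last sum in (6) is thus at most $\gamma+o(1)$.

In both situations, Lemma 3 shows that the right side of (6) is at most $L^{\rm res}+3\gamma+o_{\mathbb P}(1)$. The pair $(\log_2(1/h),D)$ is among the candidates with probability tending to one.

By Hoeffding's inequality and a union bound, the validation error rates of all $N^2$ candidates are within $O_{\mathbb P}(\sqrt{\log N/N})$ of their risks. Hence $\limsup\mathbb E^fL^f_t(\widehat g)\le L^{\rm res}+3\gamma$. Since $\gamma$ is arbitrary, this proves (a).

For the corollary, take $f=0$ and note that $t=\log n$ gives $k/k^*\to\infty$. We have $L_t(\widehat g)\ge L_t^*$, and both sides tend to $L^*_\infty$ in expectation. Therefore $L_t(\widehat g)\to L_\infty^*$ in probability, and so does $\widehat L$. ∎

### Proof of Theorem 3(b)

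Lemma 2 and (F2), applied to the fixed classifiers $\operatorname{sign}F\circ\Theta$, give $\limsup\mathcal R_n\le L^{\rm ang}$. For the lower bound, we put a prior on $f$.

Assumption 2(iii) bounds the squared Hellinger distance between the laws of $(Z,X^f,Y)$ and $(Z,X^{f'},Y)$ by
$$\mathbb E\min\big(2,\ C_0\|Z\|^2\|(f-f')(\Theta(Z))\|^2\big).\tag{7}$$
Since $\mathbb P\{\|Z\|>r\}\le Cr^{-\alpha}$ for all $r>0$ and $\alpha<2$, we also have
$$\mathbb E\big[\|Z\|^2\mathbf 1\{\|Z\|\le r\}\big]\le Cr^{2-\alpha},\qquad\mathbb E\min(2,C_0\delta^2\|Z\|^2)\le C\delta^\alpha.\tag{8}$$

**Curved case.** Choose $\lambda=\lambda_n\to\infty$ so slowly that $\lambda^2\le t$ and $\lambda^{\alpha+2m/s}k/t^{m/s}\to0$. Put
$$\delta=\lambda/t,\qquad h=(\lambda^2/t)^{1/s},\qquad\varepsilon_n^0=\lambda^{-1/2}.$$
Then $\delta h^{-s}=1/\lambda$ and $nh^m\delta^\alpha\to0$.

Fix $\gamma>0$. Restrict the law of $\Theta_\infty$ to finitely many compact subsets of charts on which its density is bounded. This gives a set $\Gamma\subset S$ with $\mathbb P\{\Theta_\infty\in\Gamma\}\ge1-\gamma$ such that, for every cube $c$ of side $h$,
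$$q_c:=\mathbb P\{\Theta_\infty\in\Gamma\cap c\}\le C_\gamma h^m .$$

Tile $\mathbb R^d$ by cubes of side $h$. Call the concentric cube of side $(1-\gamma)h$ the *core* of a cube. By averaging over translations, we can choose the tiling so that $\Theta_\infty$ lies in a core with probability at least $1-d\gamma$.

Let $\beta_c$ be a rescaled smooth bump with values in $[0,1]$, supported inside $c$ and equal to one on its core. Let the $\xi_c$ be independent and uniform on the unit ball of $\mathbb R^d$. Put
$$f_\xi=\delta\sum_c\beta_c\,\xi_c .$$
Its $C^s$ norm is at most $C_\gamma/\lambda$, so $f_\xi\in\mathcal F(\varepsilon_n^0)$ for large $n$. The worst-case risk of a rule is then at least its average risk over $\xi$.

Let $\mathcal D(\xi)$ be a sample drawn under $f_\xi$, and let $\xi^c$ be $\xi$ with $\xi_c$ replaced by zero. By (7) and (F3), the laws of $\mathcal D(\xi)$ and $\mathcal D(\xi^c)$ are within total variation distance $\tau_c$, where
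$$\tau_c^2=n\,\mathbb E\big[\min(2,C_0\delta^2\|Z\|^2)\,\mathbf 1\{\Theta(Z)\in c\}\big].$$
By (8), $\sum_c\tau_c^2\le Cn\delta^\alpha$. Therefore
$$\sum_cq_c\tau_c\le\Big(\sum_cq_c\tau_c^2\Big)^{1/2}\le(C_\gamma\, nh^m\delta^\alpha)^{1/2}\to0.\tag{9}$$

By Lemma 2, we may take $\widetilde X$ as the test input. Condition on $(\rho,\Theta_\infty,W_\infty,Y_\infty)$, with $\Theta_\infty$ in $\Gamma$ and in the core of a cube $c$. The prediction is
$$\widehat g_{\mathcal D(\xi)}\Big(t\rho\Theta_\infty+\lambda\rho\big(\xi_c+W_\infty/(\lambda\rho)\big)\Big).$$
We make two replacements.

1. Replace $\mathcal D(\xi)$ by $\mathcal D(\xi^c)$. This changes the conditional error probability by at most $\tau_c$, and makes the sample independent of $\xi_c$.
2. Replace $\xi_c+W_\infty/(\lambda\rho)$ by $\xi_c$. Since $\xi_c$ is uniform on a ball and $\rho\ge1$, this costs at most $\min(1,C\|W_\infty\|/\lambda)$.

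By (9) and dominated convergence, both costs vanish after integration. The resulting prediction is a randomized function of $(\rho,\Theta_\infty)$ alone. It is defined on an event that is determined by $\Theta_\infty$ and has probability at least $1-(d+1)\gamma$. Hence
$$\liminf\mathcal R_n\ge L^{\rm ang}-(d+1)\gamma,$$
and we let $\gamma\to0$.

**Flat case.** Choose $\lambda\to\infty$ with $\lambda^2\le t$ and $k\lambda^\alpha\to0$. Put $\delta=\lambda/t$ and $\varepsilon_n^0=\lambda^{-1/2}$. Take $f(x)=\delta Bx$, where $B$ is uniform on the Frobenius unit ball of $d\times d$ matrices. For large $n$, this map belongs to $\mathcal F(\varepsilon_n^0)$.

By (7), (8) and (F3), the sample can be replaced by one drawn under $f=0$, at a cost of at most $(Cn\delta^\alpha)^{1/2}\to0$. The test input is
$$t\rho\Theta_\infty+\lambda\rho\big(B+W_\infty\Theta_\infty^\top/(\lambda\rho)\big)\Theta_\infty .$$
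Removing the shift of $B$ costs at most $\mathbb E\min(1,C\|W_\infty\|/\lambda)\to0$. We conclude as in the curved case. ∎

### Proof of Remark 3

By Lemma 2, it suffices to show that $t\rho\Theta_\infty+W_\infty$ and $t\rho\Theta_\infty$ have the same ranks with probability tending to one. Condition on $\Theta_\infty=\theta$ and $W_\infty=w$.

The $j$-th ranks differ only if some training coordinate $X_{i,j}$ lies between $t\rho\theta_j$ and $t\rho\theta_j+w_j$. For large $t$, this requires $|X_{i,j}|\ge t|\theta_j|/2$, which holds for $O(k)$ indices $i$ on average. The density of $\rho$ is at most $\alpha$. For each such index, the event therefore has probability at most $\alpha|w_j|/(t|\theta_j|)$.

The conditional probability that the ranks differ is thus $O(k/t)$, and dominated convergence concludes. ∎

### Proof of Theorem 4

For $b>0$, let $I_b$ be the conditioning variable in (1), restricted to the finitely many points with $r_i>b$. Put $\mathcal L_b=\mathcal B(Y_\infty\mid I_b)$. By martingale convergence, $\mathcal L_b$ decreases to $\mathcal L(\kappa)$ as $b\downarrow0$.

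**Upper bound.** Given a test input $x$, let $\theta$ be the atom of $\Theta_\infty$ closest to $\Theta(x)$. Form the statistic $\widehat I_b$ consisting of $\theta$, $\|x\|/t$ and the triples
$$\Big(\|X_i\|/t,\ \ Y_i,\ \ t\,\Pi_\theta\big(\Theta(X_i)-\Theta(x)\big)\Big).$$
Here $X_i$ ranges, in decreasing order of norm, over the training inputs that satisfy $\|X_i\|>bt$ and whose closest atom is $\theta$.

Take any sequence $f\in\mathcal F(\varepsilon_n)$. The number of training points above $bt$ is binomial, and it converges in law to a Poisson variable with mean $\kappa b^{-\alpha}$. By Lemma 2 at levels $bt$ and $t$, these points and the test point may be taken of the form $tra+w$, with $a=\theta+f(\theta)\to\theta$. For fixed $r$ and $w$,
$$t\big(\Theta(tra+w)-\Theta(a)\big)\to\Pi_\theta w/r .$$
The unknown term $\Theta(a)$ cancels in the differences. So $\widehat I_b$ and the test label converge jointly in law to $(I_b,Y_\infty)$.

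Apply (F2) to the rules $\operatorname{sign}F(\widehat I_b)$. This gives $\limsup\mathcal R_n\le\mathcal L_b$. Then let $b\downarrow0$.

**Lower bound.** Fix $\lambda>0$. For each atom $\theta$, draw $\xi_\theta$ independently and uniformly from the ball of radius $\lambda$ in $\theta^\perp$. Using fixed bumps with disjoint supports, construct $f$ with
$$f(\theta)=\xi_\theta/t,\qquad\sup\|f\|\le\lambda/t,$$
and with $C^s$ norm at most $C\lambda/t$. Since $t\varepsilon_n\to\infty$, we have $f\in\mathcal F(\varepsilon_n)$ for large $n$.

Reveal to the learner the direction of every signal, including that of the test point. Reveal also which training signals satisfy $\|Z_i\|\le bt$.

Now replace $f$ by zero for these small training points. By the argument leading to (7), together with (8) and (F3), the cost in total variation is at most
$$\big(Cn(\lambda/t)^2(bt)^{2-\alpha}\big)^{1/2}\le C\lambda b^{1-\alpha/2},$$
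where $C$ does not depend on $\lambda$ or $b$. Given their indices, the small points are then independent of everything else, and can be discarded.

The number of remaining training points converges in total variation to a Poisson variable with mean $\kappa b^{-\alpha}$. By Assumption 2(ii) and Lemma 2, up to $o(1)$ in total variation, each of them and the test point has the form
$$(tr+w)\,\theta+(v+r\xi_\theta),$$
where $w$ and $v$ are the radial and normal parts of its noise.

Observing such a point amounts to observing $(r+w/t,\ v+r\xi_\theta)$. Apply Lemma 1 to the maps
$$(r,w,v)\mapsto(r+w/t,\ w,\ v+r\xi_\theta).$$
For each fixed $\xi$, and jointly with the label, the observation converges in total variation to $(r,\ v+r\xi_\theta)$. Dominated convergence takes care of the integration over $\xi$.

In the limit, given $\Theta_\infty$, the points attached to the other atoms are independent of the remaining variables and can be dropped. Writing $\xi=\xi_{\Theta_\infty}$, we obtain from (F1)
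$$\liminf\mathcal R_n\ge\mathcal B\Big(Y_\infty\ \Big|\ \Theta_\infty,\ \rho,\ V+\rho\xi,\ (r_i,Y_i,V_i+r_i\xi)_{r_i>b}\Big)-C\lambda b^{1-\alpha/2}.$$

The conditioning variable is equivalent to $(I_b,\ \xi+V/\rho)$. Replacing $\xi+V/\rho$ by $\xi$ costs at most $\mathbb E\min(1,C\|V\|/\lambda)$ in total variation. Given $\Theta_\infty$, the vector $\xi$ is independent of $(I_b,Y_\infty)$. Since $\mathcal L_b\ge\mathcal L(\kappa)$, it follows that
$$\liminf\mathcal R_n\ge\mathcal L(\kappa)-\mathbb E\min(1,C\|V\|/\lambda)-C\lambda b^{1-\alpha/2}.$$
Let $b\downarrow0$, and then $\lambda\to\infty$. ∎
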